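\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}[1]{\bm{#1}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf A Short Proof of the Limit Theorem for Sample Quality in Recursive Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive importance samplers reweight draws from a partial posterior distribution as more data are included, and the rate at which the weights degenerate determines how often the draws must be replaced. Barreto and Hooten found the limiting distribution of the relative effective sample size when the partial posterior uses a fixed fraction of the data, allowing for model misspecification. Their proof rests on a Bernstein-von Mises theorem, uniform local asymptotic normality, and the asymptotic normality of the maximum likelihood estimator. We give a short proof that uses none of these. The quantity of interest is a ratio of three integrals, and one Gaussian envelope for the likelihood lets us evaluate all three by dominated convergence. Beyond basic probability, the only result we quote is the Efron-Stein inequality. The proof covers the full theorem, and it needs only consistency of the posterior where the original assumes a concentration rate.
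\end{abstract}

\noindent{\it Keywords:} Bayesian, Effective Sample Size, Laplace Approximation, Model Misspecification, Sequential Monte Carlo

\section{Introduction}

Fitting a Bayesian model to a large data set is often easier in stages. Draws from the posterior given one batch of observations are reweighted by the likelihood of the next batch, which can be done in parallel. The weights become more uneven as data accumulate, so the draws must eventually be replenished, and the cost of the method depends on how long this can be postponed.

In the sequential Monte Carlo literature, \citet{chopin2002} related the loss of efficiency to the size of the new batch relative to the data already included, and \citet[Section 3.7]{chopin2013} obtained geometrically spaced resampling times. In the context of recursive Bayesian methods (e.g., \citealp{hooten2021,yoo2026}), \citet[Theorem 3.1]{barreto2025} identified the limiting distribution of the relative effective sample size for independent and identically distributed (i.i.d.) data and a possibly misspecified model. That theorem motivates the exponential replenishment schedule of their algorithm.

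Their proof, the only one we know of, first replaces the partial posterior by a normal distribution using the Bernstein-von Mises theorem of \citet[Theorem 2.1]{kleijn2012}. It then expands the likelihood of the new batch uniformly over slowly growing balls, and it tracks the maximum likelihood estimator (MLE) of each batch together with the maximized likelihood ratio. These steps use Lemmas 2.1 and 2.2 of \citet{kleijn2012} and Lemma 19.31 of \citet{vaart1998}.

A more direct way to study posterior quantities is to integrate the likelihood ratio on the scale $n^{-1/2}$ around the limiting parameter \citep{ibragimov1981}, controlling the integrand by a Gaussian envelope (e.g., \citealp{chernozhukov2003,miller2021}). We follow this classical route. The cited versions assume conditions on the remainder of a quadratic expansion that are not among the present hypotheses, so we derive the envelope from the Lipschitz condition of \citet{barreto2025}. Once it is available, the likelihood needs to be expanded at only one point at a time, and this takes a mean and a variance.

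We write densities with the bracket notation of \citet{gelfand1990}, so that $[\bth]$ is the prior and $[\bth|\bs{y}_{1:n}]$ is the posterior given $\bs{y}_1,\dots,\bs{y}_n$. Section \ref{sec:methods} reduces the sample quality to three integrals and records two inequalities. Section \ref{sec:theory} states the assumptions and the theorem, and Section \ref{sec:discussion} discusses the scope of the argument. The complete proof is in Appendix \ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Importance Sampling and Sample Quality}

For $n_1<n$, the quality of $[\bth|\bs{y}_{1:n_1}]$ as a proposal for $[\bth|\bs{y}_{1:n}]$ is
\begin{equation}\label{eq:Q}
Q(n|n_1)=\Big\{1+D_{\chi^2}\big([\bth|\bs{y}_{1:n}]\,\big\|\,[\bth|\bs{y}_{1:n_1}]\big)\Big\}^{-1}
=\left\{\int\frac{[\bth|\bs{y}_{1:n}]^2}{[\bth|\bs{y}_{1:n_1}]}\,d\bth\right\}^{-1},
\end{equation}
where $D_{\chi^2}$ is the $\chi^2$-divergence and $0/0=0$. It is the population version of the usual effective sample size divided by the number of draws.

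Suppose that the model treats the observations as i.i.d. given $\bth\in\Theta$. We normalize the likelihood and the prior at a point $\bth^*$, specified in Section \ref{sub:assumptions}, by setting
\[
R_{a:b}(\bth)=\prod_{i=a}^{b}\frac{[\bs{y}_i|\bth]}{[\bs{y}_i|\bth^*]},\qquad
\rho(\bth)=\frac{[\bth]}{[\bth^*]}.
\]
For $\gamma\in\{0,1,2\}$, let
\begin{equation}\label{eq:I}
I_{n,\gamma}=\int_\Theta R_{1:n_1}(\bth)\,R^{\gamma}_{(n_1+1):n}(\bth)\,\rho(\bth)\,d\bth .
\end{equation}
The partial and full posterior densities are $R_{1:n_1}\rho/I_{n,0}$ and $R_{1:n_1}R_{(n_1+1):n}\rho/I_{n,1}$. Substituting them into (\ref{eq:Q}) gives
\begin{equation}\label{eq:ratio}
Q(n|n_1)=\frac{I_{n,1}^2}{I_{n,0}\,I_{n,2}} .
\end{equation}
This is the expression of \citet{barreto2025} in terms of the first two moments of the weights, with the normalizing constant of the partial posterior left in place.

\subsection{Two Inequalities}

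Let $X$ be a square integrable function of independent variables $\bs{y}_1,\dots,\bs{y}_k$, and let $X^{(i)}$ be its value when $\bs{y}_i$ is replaced by an independent copy. The Efron-Stein inequality (\citealp{efron1981}; in this form, \citealp[Theorem 3.1]{boucheron2013}) states that
\begin{equation}\label{eq:ES}
\Var(X)\le\frac12\sum_{i=1}^k\E\big(X-X^{(i)}\big)^2 .
\end{equation}
We also use a weak form of a bound of \citet{aven1985}. For finitely many square integrable variables $X_j$, however dependent,
\begin{equation}\label{eq:max}
\E\max_j X_j\le\max_j\E X_j+\Big\{\sum_j\Var(X_j)\Big\}^{1/2}.
\end{equation}
To see this, bound each $X_j-\E X_j$ by $\{\sum_l(X_l-\E X_l)^2\}^{1/2}$ and apply Jensen's inequality.

\section{Theory}\label{sec:theory}

\subsection{Notation and Assumptions}\label{sub:assumptions}

The observations $\bs{y}_1,\bs{y}_2,\dots$ are i.i.d. from a distribution that need not belong to the model $\{[\bs{y}|\bth]:\bth\in\Theta\}$, where $\Theta\subseteq\mathbb{R}^d$ is open. The symbols $\mathbb{P}$, $\E$, $O_P$, and $o_P$ refer to this true distribution, and $\|\cdot\|$ is the Euclidean norm. Let $\bth^*\in\Theta$ minimize the Kullback-Leibler divergence from the truth to the model, and write $\lambda_i(\bth)=\log\{[\bs{y}_i|\bth]/[\bs{y}_i|\bth^*]\}$. The following conditions are those of \citet[Section 3.1]{barreto2025}.
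\begin{enumerate}
\item[(A1)] The prior distribution has a Lebesgue density that is positive and continuous near $\bth^*$.
\item[(A2)] Almost surely, $\lambda_i$ is differentiable at $\bth^*$, with gradient $\bs{s}_i$, and
\[
|\lambda_i(\bth_1)-\lambda_i(\bth_2)|\le m_i\|\bth_1-\bth_2\|\qquad\text{for all }\bth_1,\bth_2\in U,
\]
where $U$ is a fixed neighborhood of $\bth^*$, $m_i=m(\bs{y}_i)$, and $\E m_1^2<+\infty$.
\item[(A3)] For a symmetric positive-definite matrix $\bs{V}$, as $\bth\to\bth^*$,
\[
\E\lambda_1(\bth)=-\tfrac12(\bth-\bth^*)'\bs{V}(\bth-\bth^*)+o(\|\bth-\bth^*\|^2).
\]
\item[(A4)] An MLE based on $\bs{y}_{1:n}$ exists almost surely for each $n$, and it converges in probability to $\bth^*$.
\end{enumerate}
The likelihood then attains its maximum and is positive near $\bth^*$, so the integrals (\ref{eq:I}) are finite and positive almost surely. We put $\bs{W}=\E(\bs{s}_1\bs{s}_1')$, which may be singular, and $\bs{M}=(\bs{W}^{1/2})'\bs{V}^{-1}\bs{W}^{1/2}$, where $\bs{W}^{1/2}$ is any $d\times d$ matrix with $\bs{W}^{1/2}(\bs{W}^{1/2})'=\bs{W}$.

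\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
Let $n_1=\alpha_n n\in\{1,\dots,n\}$ with $\alpha_n\to\alpha\in(0,1)$. Assume (A1)--(A4) and that, for every $\varepsilon>0$,
\begin{equation}\label{eq:consistency}
\E\left(\int_{\|\bth-\bth^*\|>\varepsilon}[\bth|\bs{y}_{1:n}]\,d\bth\right)\to0 .
\end{equation}
Then, with $\bs{z}\sim\textnormal{Normal}_d(\bs{0},\bs{I}_d)$,
\begin{equation}\label{eq:limit}
Q(n|n_1)\overset{d}{\to}\{\alpha(2-\alpha)\}^{d/2}\exp\left\{-\frac{1-\alpha}{2-\alpha}\,\bs{z}'\bs{M}\bs{z}\right\}.
\end{equation}
\end{theorem}

\citet{barreto2025} assume (\ref{eq:consistency}) with $\varepsilon$ replaced by $a_n/\sqrt n$, for every sequence $a_n\to+\infty$. Taking $a_n=\varepsilon\sqrt n$ shows that their hypothesis implies ours, so Theorem \ref{thm:main} contains their Theorem 3.1.

The proof has two lemmas. Lemma \ref{lm:envelope} shows that, on a fixed neighborhood of $\bth^*$, the likelihood ratio lies below a Gaussian curve of width $O(n^{-1/2})$ and height $O_P(1)$. Lemma \ref{lm:laplace} uses this envelope to replace each integral in (\ref{eq:ratio}) by a Gaussian integral. The ratio of the three Gaussian integrals is the limit in (\ref{eq:limit}).

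\section{Discussion}\label{sec:discussion}

The argument is short for two reasons. First, both batches are centered at the same nonrandom point $\bth^*$. The distributions of the two MLEs and of the maximized likelihood ratio therefore never appear, and the limit depends on the data only through two independent sums of scores. Second, the envelope holds on a fixed neighborhood, so one application of dominated convergence replaces both the Bernstein-von Mises theorem and the uniform expansion over growing balls. The posterior then needs to be controlled only outside that neighborhood, which is why (\ref{eq:consistency}) suffices. This is useful in practice, because no concentration rate has to be verified.

Assumption (A4) is used once, to bound the weights outside the neighborhood by their value at the MLE. We take that idea from \citet{barreto2025}. The assumption can be replaced by any condition giving $\sup_\Theta R_{1:k}=O_P(1)$. Like the original, our proof concerns i.i.d. data in a fixed dimension and gives no rate of convergence. It does not address their conjecture that a similar limit holds for dependent data.

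\appendix

\section{Technical Proofs}\label{sec:proofs}

The change of variables $\bth\mapsto\bs{V}^{1/2}(\bth-\bth^*)$ preserves $Q(n|n_1)$ and all the assumptions. We may therefore take $\bth^*=\bs{0}$ and $\E\lambda_1(\bth)=-\frac12\|\bth\|^2+o(\|\bth\|^2)$. The symbols $\bs{V}$, $\bs{W}$, and $\bs{M}$ keep their original values, so that now
\[
\E(\bs{s}_1\bs{s}_1')=\bs{\Sigma}:=\bs{V}^{-1/2}\bs{W}\bs{V}^{-1/2}.
\]
We fix a cube $N=[-\delta,\delta]^d\subseteq U\cap\Theta$ so small that $\rho$ is bounded on $N$ and
\begin{equation}\label{eq:drift}
\E\lambda_1(\bth)\le-\tfrac14\|\bth\|^2\qquad\text{for all }\bth\in N.
\end{equation}

The first lemma provides the envelope. Its proof is the chaining and peeling argument used for rates of M-estimators (see \citealp[Theorem 5.52 and Corollary 5.53]{vaart1998}). The bound (\ref{eq:psi}) below is known and is usually obtained from entropy inequalities, but here it follows directly from (\ref{eq:ES}) and (\ref{eq:max}).

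\begin{lemma}\label{lm:envelope}
Under (A2)--(A4), there are random variables $K_k=O_P(1)$ such that
\[
R_{1:k}(\bth)\le K_k\exp\{-k\|\bth\|^2/8\}\qquad\text{for all }\bth\in N.
\]
Moreover, $\sup_{\Theta}R_{1:k}=O_P(1)$ as $k\to+\infty$.
\end{lemma}

\begin{proof}
Let $Z(\bth)=\sum_{i=1}^k\{\lambda_i(\bth)-\E\lambda_i(\bth)\}$, and let $\psi(r)$ be the supremum of $\E\max_D Z$ over all closed cubes $D\subseteq N$ of diameter at most $r$. On $N$, the process $Z$ has mean zero and is Lipschitz with the square integrable constant $\sum_i(m_i+\E m_i)$. Hence $\psi(r)\le2kr\,\E m_1$, which tends to $0$ with $r$.

Split such a cube $D$, with center $\bth_0$, into $2^d$ closed cubes $D_j$ of half the diameter, and set $X_j=\max_{D_j}Z-Z(\bth_0)$. Then $\E X_j\le\psi(r/2)$. By (A2), replacing $\bs{y}_i$ by an independent copy $\tilde{\bs{y}}_i$ changes $X_j$ by at most $r\{m(\bs{y}_i)+m(\tilde{\bs{y}}_i)\}$, so (\ref{eq:ES}) gives $\Var(X_j)\le2kr^2\,\E m_1^2$. Because $\E\max_DZ=\E\max_jX_j$, inequality (\ref{eq:max}) yields
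\[
\psi(r)\le\psi(r/2)+c\sqrt k\,r,\qquad\text{where }c=(2^{d+1}\E m_1^2)^{1/2}.
\]
Iterating, and using $\psi(2^{-l}r)\to0$ as $l\to+\infty$, we obtain
\begin{equation}\label{eq:psi}
\psi(r)\le2c\sqrt k\,r .
\end{equation}

Next, fix $x>0$ and put $r_j=2^jx/\sqrt k$ for $j\ge1$. The cube $N_j=N\cap[-r_j,r_j]^d$ has diameter at most $2\sqrt d\,r_j$, and $\max_{N_j}Z\ge Z(\bs{0})=0$. By Markov's inequality and (\ref{eq:psi}),
\[
\mathbb{P}\Big(\max_{N_j}Z>kr_j^2/32\text{ for some }j\ge1\Big)\le\sum_{j\ge1}\frac{4c\sqrt{dk}\,r_j}{kr_j^2/32}=\frac{128\,c\sqrt d}{x}.
\]
For $\bth\in N$, the least $j\ge1$ with $\|\bth\|\le r_j$ satisfies $r_j\le2\max(x/\sqrt k,\|\bth\|)$. Outside the event above, we thus have $Z(\bth)\le(x^2+k\|\bth\|^2)/8$, and (\ref{eq:drift}) gives
\[
\log R_{1:k}(\bth)\le x^2/8-k\|\bth\|^2/8\qquad\text{for all }\bth\in N.
\]
Because $x$ is arbitrary and the probability bound does not depend on $k$, the variable $K_k=\max_{\bth\in N}R_{1:k}(\bth)\exp\{k\|\bth\|^2/8\}$ is $O_P(1)$. Finally, $\sup_\Theta R_{1:k}\le K_k$ whenever the MLE lies in $N$, and by (A4) this has probability tending to one.
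\end{proof}

Lemma \ref{lm:envelope} applies to each of the two batches, because they are i.i.d. samples whose sizes $n_1$ and $n-n_1$ tend to infinity. The second lemma evaluates the integrals (\ref{eq:I}) in terms of
\[
\bs{S}_n=\frac1{\sqrt n}\sum_{i=1}^{n_1}\bs{s}_i,\qquad
\bs{T}_n=\frac1{\sqrt n}\sum_{i=n_1+1}^{n}\bs{s}_i,\qquad
\tau_\gamma=\alpha+\gamma(1-\alpha).
\]

\begin{lemma}\label{lm:laplace}
Under the assumptions of Theorem \ref{thm:main}, $(\bs{S}_n,\bs{T}_n)\overset{d}{\to}(\bs{S},\bs{T})$, where $\bs{S}$ and $\bs{T}$ are independent centered normal vectors with covariances $\alpha\bs{\Sigma}$ and $(1-\alpha)\bs{\Sigma}$. Moreover, for $\gamma\in\{0,1,2\}$,
\begin{equation}\label{eq:laplace}
n^{d/2}I_{n,\gamma}=\left(\frac{2\pi}{\tau_\gamma}\right)^{d/2}\exp\left\{\frac{\|\bs{S}_n+\gamma\bs{T}_n\|^2}{2\tau_\gamma}\right\}+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
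Fix $\bs{h}\in\mathbb{R}^d$. By (A2), $\sqrt n\,\lambda_1(\bs{h}/\sqrt n)$ converges to $\bs{h}'\bs{s}_1$ and is bounded by $\|\bs{h}\|m_1$ for large $n$, so it converges in $L_2$. Its mean tends to $0$ by (A3). Hence $\E\bs{s}_1=\bs{0}$, and the first claim follows from the central limit theorem and the independence of the batches.

The variable $\log R_{1:n_1}(\bs{h}/\sqrt n)-\bs{h}'\bs{S}_n$ has mean $n_1\E\lambda_1(\bs{h}/\sqrt n)\to-\alpha\|\bs{h}\|^2/2$, and its variance is at most $\alpha_n\E\{\sqrt n\,\lambda_1(\bs{h}/\sqrt n)-\bs{h}'\bs{s}_1\}^2\to0$. It therefore converges in probability to $-\alpha\|\bs{h}\|^2/2$. The same holds for the second batch, with $\bs{T}_n$ and $1-\alpha$ in place of $\bs{S}_n$ and $\alpha$.

Let $f_n(\bs{h})$ be the integrand of (\ref{eq:I}) at $\bth=\bs{h}/\sqrt n$ if this point lies in $N$, and $0$ otherwise. Let
\[
g_n(\bs{h})=\exp\{\bs{h}'\bs{u}_n-\tau_\gamma\|\bs{h}\|^2/2\},\qquad\bs{u}_n=\bs{S}_n+\gamma\bs{T}_n=O_P(1).
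\]
The preceding paragraph and $\rho(\bs{h}/\sqrt n)\to1$ give $f_n(\bs{h})/g_n(\bs{h})\to1$ in probability. Thus $f_n(\bs{h})-g_n(\bs{h})=o_P(1)$ for each fixed $\bs{h}$.

Once $\alpha_n\ge\alpha/2$, there are random variables $L_n=O_P(1)$, with $L_n\ge1$, such that
\[
\max\{f_n(\bs{h}),g_n(\bs{h})\}\le L_n\exp\{-\alpha\|\bs{h}\|^2/16\}\qquad\text{for all }\bs{h}\in\mathbb{R}^d.
\]
For $f_n$, this follows from Lemma \ref{lm:envelope} and the bound on $\rho$. For $g_n$, it follows from $\tau_\gamma\ge\alpha$ and $\bs{h}'\bs{u}_n\le\|\bs{u}_n\|^2/\alpha+\alpha\|\bs{h}\|^2/4$. Hence $|f_n(\bs{h})-g_n(\bs{h})|/L_n$ tends to $0$ in probability and is bounded by a nonrandom integrable function of $\bs{h}$. Tonelli's theorem and dominated convergence, applied first in the data and then in $\bs{h}$, give $\E(L_n^{-1}\int|f_n-g_n|\,d\bs{h})\to0$. Therefore
\begin{equation}\label{eq:inside}
n^{d/2}\int_NR_{1:n_1}R^\gamma_{(n_1+1):n}\,\rho\,d\bth=\int f_n\,d\bs{h}=\int g_n\,d\bs{h}+o_P(1).
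\end{equation}
The Gaussian integral $\int g_n\,d\bs{h}$ is the leading term of (\ref{eq:laplace}), and it is $O_P(1)$.

It remains to bound the integral over $\Theta\setminus N$. Let $p_n$ be the probability of this set under $[\bth|\bs{y}_{1:n_1}]$. Then
\[
n^{d/2}\int_{\Theta\setminus N}R_{1:n_1}R^\gamma_{(n_1+1):n}\,\rho\,d\bth
\le\Big(\sup_\Theta R_{(n_1+1):n}\Big)^{\gamma}\cdot\frac{p_n}{1-p_n}\cdot n^{d/2}\int_NR_{1:n_1}\,\rho\,d\bth .
\]
The first factor is $O_P(1)$ by Lemma \ref{lm:envelope}, the second is $o_P(1)$ by (\ref{eq:consistency}), and the third is $O_P(1)$ by (\ref{eq:inside}) with $\gamma=0$. Their product is $o_P(1)$, which proves (\ref{eq:laplace}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lm:laplace}, the three variables $n^{d/2}I_{n,\gamma}$ converge jointly in distribution to positive limits. The powers of $n$ cancel in (\ref{eq:ratio}), and $(\tau_0,\tau_1,\tau_2)=(\alpha,1,2-\alpha)$. The continuous mapping theorem thus gives
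\begin{align*}
Q(n|n_1)&\overset{d}{\to}\{\alpha(2-\alpha)\}^{d/2}\exp\left\{\|\bs{S}+\bs{T}\|^2-\frac{\|\bs{S}\|^2}{2\alpha}-\frac{\|\bs{S}+2\bs{T}\|^2}{2(2-\alpha)}\right\}\\
&=\{\alpha(2-\alpha)\}^{d/2}\exp\left\{-\frac{\|(1-\alpha)\bs{S}-\alpha\bs{T}\|^2}{\alpha(2-\alpha)}\right\},
\end{align*}
where the equality follows by expanding the squares. The vector $(1-\alpha)\bs{S}-\alpha\bs{T}$ is centered normal with covariance $\alpha(1-\alpha)\bs{\Sigma}$. It therefore has the distribution of $\sqrt{\alpha(1-\alpha)}\,\bs{V}^{-1/2}\bs{W}^{1/2}\bs{z}$, whose squared norm is $\alpha(1-\alpha)\,\bs{z}'\bs{M}\bs{z}$. This proves (\ref{eq:limit}).
\end{proof}

\end{document}
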